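# Limits on Estimating the Generalization Performance of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the performance of a support vector machine can be estimated from its own $n$ training examples, with no assumption on the distribution. The machine uses the hinge loss, no offset, regularization parameter $\lambda$, and inputs in the unit ball of $\ell_2$. For $1/n\le\lambda\le n^{-2/3}$, the worst-case error of the leave-one-out estimate of the hinge risk is $1/(\lambda n)$ up to logarithms, which the training error also achieves. For $\lambda\le n^{-1-\epsilon}$, it does not tend to zero. For the classification error and any $\lambda\le 1/64$, no estimator of any kind has worst-case accuracy better than order $1/\ln^2 n$. The hard distributions depend on $n$ and $\lambda$.

## 1 Introduction

After a predictor has been fitted, we usually want to know how well it will do on new data, and we would like to learn this from the examples already at hand. Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from an unknown distribution. The labels are $\pm1$, and the inputs lie in the unit ball of $H=\ell_2$, which we regard as the feature space of a bounded kernel. For $p\in H$ write $p(x)=p\cdot x$. With $L(a,y)=(1-ay)_+$, the quantities of interest are

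$$R(p)=E\,L(p(x),y),\qquad \mathrm{err}(p)=P(p(x)y\le0).$$

The support vector machine (SVM) computes

$$\hat p_n=\arg\min_{p\in H}\Big[\frac12\|p\|^2+C\sum_{i=1}^nL(p(x_i),y_i)\Big],\qquad C=\frac1{\lambda n}.\tag{1}$$

Let $\hat p^{(i)}$ be the solution when the $i$-th term is deleted and $C$ is kept fixed. The leave-one-out estimate is

$$R_{\rm loo}=\frac1n\sum_{i=1}^nL(\hat p^{(i)}(x_i),y_i).\tag{2}$$

Zhang [14] proved that $\hat p_n$ converges in norm at rate $1/(\lambda\sqrt n)$, and deduced probability bounds on its performance. That work suggests two questions.

First, it observes that leave-one-out analysis [13] gives sharper bounds, but only on average. Is $R_{\rm loo}$ correspondingly accurate on an individual sample? We show that in the worst case it is no better than the training error, up to logarithms, for $1/n\le\lambda\le n^{-2/3}$. It is not uniformly consistent when $\lambda\le n^{-1-\epsilon}$.

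Second, the classification bound in [14] charges for all training points with a small margin. Can some other statistic track $\mathrm{err}(\hat p_n)$ itself, at a polynomial rate? We show that for $\lambda\le1/64$ none can. A distribution-free accuracy of $\varepsilon$ requires $n\ge\exp(c/\sqrt\varepsilon)$.

Both results come from making the SVM carry out a computation on its own sample. The distributions we construct have finite support, in a dimension that grows with $n$.

## 2 Prescribing the estimated predictor

Problem (1) depends on an example only through $z=yx$. We therefore specify a distribution of $z$, draw an independent fair label $y$, and put $x=yz$. A point has *rate* $\mu$ if its probability is $\mu/n$.

Take finitely many affine functions $f_j(\xi)=b_j-a_j\cdot\xi$ on $\mathbb R^m$, and integers $k_j\ge0$. A vector $\xi$ minimizes

$$\Phi(\xi)=\frac12\|\xi\|^2+\sum_jk_j\,(f_j(\xi))_+\tag{3}$$

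if and only if there are $\alpha_j\in[0,k_j]$ with

$$\xi=\sum_j\alpha_ja_j,\qquad \alpha_j=k_j\ \text{ if }f_j(\xi)>0,\qquad \alpha_j=0\ \text{ if }f_j(\xi)<0.\tag{4}$$

To realize (3) as an SVM, we supply the constants $b_j$ through one extra coordinate. Choose $\sigma>0$ and $W\ge1$ such that, for all $j$,

$$\sigma\|a_j\|^2\le C/4,\qquad |1-\sigma b_j|\le W/2.\tag{5}$$

Then the points

$$z_j=\Big(\frac{1-\sigma b_j}{W},\ \sqrt{\sigma/C}\,a_j\Big),\qquad z_\pm=(\pm1/W,\ 0)$$

lie in the unit ball. We call $z_\pm$ the anchors. The vector $p=(W,\sqrt{\sigma C}\,\xi)$ has margins

$$p\cdot z_j=1-\sigma f_j(\xi),\qquad p\cdot z_\pm=\pm1.\tag{6}$$

Suppose the sample consists of $k_j$ copies of each $z_j$ and $k_\pm$ copies of $z_\pm$. By (4), we have $p=C(\sum_j\alpha_jz_j+k_-z_-+\alpha_+z_+)$, where

$$\alpha_+=\frac{W^2}{C}+k_-+\sum_j\alpha_j(\sigma b_j-1).\tag{7}$$

If $0\le\alpha_+\le k_+$, this is the optimality condition of (1). We have proved:

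**Lemma 2.1** *Assume (4), (5) and $0\le\alpha_+\le k_+$. Then the SVM with cost $C$ on this sample has the margins (6).*

We shall also use the following consequence of (4):

$$\sum_j\alpha_jb_j=\|\xi\|^2+\sum_jk_j(f_j(\xi))_+.\tag{8}$$

The next lemma lets a quadratic program compute in stages.

**Lemma 2.2** *Let $\mathcal P$ be a nonempty polyhedron of vectors $w=(w_0,\dots,w_m)$ divided into blocks, and fix vectors $t_r$. Define $\bar w\in\mathcal P$ by minimizing $\|w_0-t_0\|$, then $\|w_1-t_1\|$ among the minimizers, and so on. Then the minimizer $w^\eta$ of $\sum_r\eta^{2r}\|w_r-t_r\|^2$ over $\mathcal P$ tends to $\bar w$ as $\eta\downarrow0$.*

*Proof.* Suppose that the blocks before $r$ converge. Hoffman's theorem [6] bounds the distance from a point to a nonempty polyhedron $\{Aw\le b\}$ by the point's largest constraint violation, times a constant depending only on $A$. Hence some point of $\mathcal P$ agrees with $w^\eta$ in the blocks before $r$ and is within $o(1)$ of $\bar w$. Comparing objectives gives $\|w_r^\eta-t_r\|\le\|\bar w_r-t_r\|+o(1)$. The projection of $\mathcal P$ onto blocks $0,\dots,r$ is closed and convex, so every limit point of $w_r^\eta$ equals $\bar w_r$. ∎

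## 3 Estimation of generalization performance

### 3.1 Leave-one-out estimation

We begin with an upper bound, using the second moment argument of Feldman and Vondrák [3]. By strong convexity, deleting an example moves the solution by at most $C$. Comparison with $p=0$ shows that the average training loss is at most $1$, and that all losses are at most $1+\sqrt{2/\lambda}$.

Let $g_i=L(\hat p^{(i)}(x_i),y_i)-R(\hat p^{(i)})$. Since $R_{\rm loo}\le1+C$, we have $Eg_i^2\le(1+\sqrt{2/\lambda})(1+C)$. Let $g_i^j$ be the same quantity with example $j\ne i$ also deleted. Then $Eg_ig_j=E(g_i-g_i^j)(g_j-g_j^i)\le4C^2$. Finally, $|R(\hat p^{(i)})-R(\hat p_n)|\le C$. For $1/n\le\lambda\le1$ we get

$$\big(E\,|R_{\rm loo}-R(\hat p_n)|^2\big)^{1/2}\le3C+\sqrt6\,\lambda^{-1/4}n^{-1/2}.\tag{9}$$

This is at most $6C$ if $\lambda\le n^{-2/3}$. The training error is within $C$ of $R_{\rm loo}$, so it satisfies the bound $7C$.

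We now construct a matching example. Many training points will push a variable $v\in[0,1]$, some upward and some downward. Their net force would normally hold $v$ at an endpoint, and deleting one point would change nothing. We cancel this force by counting the points with a sorting network. What remains is a small force whose sign is the parity of a count. Writing a sorting network as linear inequalities is an idea of Goemans [5], and (c) below is McCormick's relaxation of a product [9].

**Parameters.** Let $n$ be large, $\lambda\le n^{-2/3}$, and $T=\lfloor n/\ln^6n\rfloor$. We use one of two choices:

- (I) $N=T$ and $K=\lceil\ln n\rceil$.
- (II) $N=\lceil n^{1-\epsilon}\rceil$ and $K=\lceil1/\epsilon\rceil$, where $0<\epsilon\le1/2$ is fixed and $C\ge n^\epsilon$.

Put $\mu=N/T\le1$, $h=\lceil20\sqrt N\rceil+1$, $M^2=1000h^2$ and $\ell_0=12N(1+\mu)$. Note that $K=o(h)$ and $Kh=o(N)$.

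**Variables.** For each sign $s=\pm1$, take a network that sorts $TK$ inputs into decreasing order in $D=O(\ln^2n)$ layers of disjoint comparators [1]. Each wire in each layer has a variable $e$. The input variables are denoted by $e_{s,j,l}$, for $j\le T$ and $l\le K$. The output variable in position $N-h+i$ is denoted by $o_{s,i}$, for $1\le i\le2h$.

The remaining variables are $v$, $\zeta$, the $q_{+,i}$ for odd $i\le 2h$, and the $q_{-,i}$ for all $i\le 2h$. The vector $\xi$ consists of all these variables, rescaled so that

$$\|\xi\|^2=\sum_{\text{inputs}}e^2+\frac1D\sum_{\text{other wires}}e^2+\frac{v^2}{20}+\frac1{20h}\sum q^2+\zeta^2.$$

Define the linear form

$$\ell=12\sum_{s,j,l}(l-\tfrac12)\,e_{s,j,l}+2\sum_iq_{+,i}+\sum_iq_{-,i}-\frac v2.$$

We impose four kinds of constraints:

- (a) $0\le v\le1$, and $0\le e\le1$ for every wire.
- (b) For a comparator with inputs $e_1,e_2$, larger output $e_3$ and smaller output $e_4$: $e_3\ge e_1$, $e_3\ge e_2$ and $e_3+e_4\ge e_1+e_2$. For a wire that passes uncompared from $e_1$ to $e_3$: $e_3\ge e_1$.
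- (c) $q_{s,i}\ge0$, $\;q_{+,i}\ge o_{+,i}+v-1$, and $q_{-,i}\ge o_{-,i}-v$.
- (d) $M\zeta\ge M^2+\ell-\ell_0$.

Write each constraint as $g(\xi)\le0$ by subtracting its two sides. Let $V(\xi)=\sum_g(g(\xi))_+$ be the total violation.

**Distribution.** For each $(s,j)$ we use the *probe* function

$$f_{s,j}=12K+1-12\sum_le_{s,j,l}-sv,$$

with rate $\mu$. For each constraint, let $m_g=\lceil24K\|\nabla_\xi g\|\rceil$ and use the function $24Kg/m_g$, with rate $2m_g+20\ln n$.

The constraints in (a) and (b) have total rate $O(TKD(K\sqrt D+\ln n))$. Those in (c) have total rate $O(Kh^{3/2})$, and (d) has rate $O(K^{5/2}\sqrt T+Kh)$. Thus all rates together are $o(n)$. Give $z_-$ probability $1/4$, and $z_+$ the remaining probability.

All the functions have $\|a_j\|^2\le164K$ and $|b_j|=O(h)$. Hence (5) holds with

$$\sigma=\frac{c_1}K\min\Big(C,\frac nN\Big),\qquad W=2\big(1+\sigma\max_j|b_j|\big),$$

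where $c_1$ is a small absolute constant.

**The minimizer.** Let $k_{s,j}$ be the probe counts, $U_s=\sum_jk_{s,j}$, and $u_s=U_s-N+h$. Call a sample *regular* if each constraint occurs at least $m_g$ times and

$$\max k_{s,j}\le K,\qquad |U_\pm-N|\le h,\qquad \Big|6\sum k_{s,j}^2-\ell_0\Big|\le48h.$$

For a regular sample we define a vector $\bar\xi$ as follows. Put $\bar e_{s,j,l}=1\{l\le k_{s,j}\}$ and run the networks, so that $\bar o_{s,i}=1\{i\le u_s\}$. Put

$$\bar v=1\{u_+\text{ is even}\},\qquad \bar q_{+,i}=\bar v\,\bar o_{+,i},\qquad \bar q_{-,i}=(1-\bar v)\,\bar o_{-,i},$$

and choose $\bar\zeta$ to make (d) an equality. All constraints hold at $\bar\xi$, and $f_{s,j}(\bar\xi)\ge0$. The input variables contribute $6\sum k_{s,j}^2$ to $\bar\ell$, so $|\bar\ell-\ell_0|\le50h$. Therefore $\omega=\bar\zeta/M$ satisfies

$$|\omega-1|\le1/(20h).\tag{10}$$

We claim that $\bar\xi$ minimizes (3). Let $\Phi_0=\frac12\|\xi\|^2+\sum k_{s,j}f_{s,j}$. Then $\Phi\ge\Phi_0+24KV$, with equality at $\bar\xi$. It is enough to prove that, for every $\xi$,

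$$\Phi_0(\xi)-\Phi_0(\bar\xi)\ge-24K\,V(\xi).\tag{11}$$

Let $d_r$ be the sum of $(1-e)_+$ over the wires in layer $r$ that have $\bar e=1$. Layer $0$ consists of the inputs. We have

$$d_r\le d_0+V\qquad\text{for all }r.\tag{12}$$

Indeed, if a comparator has exactly one input with value $1$ in $\bar\xi$, the constraint between that input and $e_3$ bounds the increase in $d_r$ by its violation. The same holds for an uncompared wire. If both inputs have value $1$, use the sum constraint, (a), and the identity

$$(1-e_3)_++(1-e_4)_+=(2-e_3-e_4)+(e_3-1)_++(e_4-1)_+.$$

No constraint is used twice, which gives (12).

Now bound $\Phi_0$ below by its tangent plane at $\bar\xi$. By (d), the term in $\zeta$ satisfies $\bar\zeta(\zeta-\bar\zeta)\ge\omega(\ell-\bar\ell)-2V$. After this substitution, four groups of linear terms remain.

*Inputs.* The coefficient of $e-\bar e$ is $\bar e+12\omega(l-\frac12)-12k_{s,j}$. By (10), it is at most $-4$ when $\bar e=1$ and positive when $\bar e=0$. Its absolute value is at most $14K$. This group contributes at least $4d_0-14KV$.

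*Other wires.* These contribute at least $-\frac1D\sum_{r\ge1}d_r\ge-d_0-V$.

*The variables $q$.* Their coefficients are $c_{+,i}=2\omega+\bar q_{+,i}/(20h)$ and $c_{-,i}=\omega+\bar q_{-,i}/(20h)$, which lie in $(0,3]$. Up to violations of (c), we have $q_{s,i}-\bar q_{s,i}\ge(o_{s,i}-1)+s(v-\bar v)$ for $i\le u_s$, and $q_{s,i}-\bar q_{s,i}\ge0$ otherwise. By (12), this group contributes at least

$$-3d_0-6V+(v-\bar v)\Big[\sum_{\text{odd }i\le u_+}c_{+,i}-\sum_{i\le u_-}c_{-,i}\Big].$$

*The variable $v$.* Its own coefficient is $\bar v/20-\omega/2-(u_+-u_-)$. Adding the bracket above gives

$$2\lceil u_+/2\rceil-u_+-\tfrac12+\rho,\qquad |\rho|\le\frac1{20}+\frac{2h+1/2}{20h}+\frac{2h}{20h}<\frac12.$$

This number lies in $(0,1)$ when $\bar v=0$, and in $(-1,0)$ when $\bar v=1$. By (a), its product with $v-\bar v$ is at least $-V$.

When we add these bounds, the terms in $d_0$ cancel. The total is at least $-(14K+10)V$, which proves (11).

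**A typical sample.** We have $\mathrm{Var}\,U_s\le N$. Squared multinomial counts are negatively correlated and $Ek_{s,j}^4\le15\mu$, so $\mathrm{Var}\sum k_{s,j}^2\le30N$. By Chebyshev's inequality, with probability at least $1-3/400$,

$$|U_\pm-N|\le h-1,\qquad \Big|\sum k_{s,j}^2-E\sum k_{s,j}^2\Big|\le6h.$$

Here $E\sum k_{s,j}^2=\ell_0/6+O(1)$. Also $P(\max k_{s,j}>K)\le2T\mu^{K+1}/(K+1)!$, which tends to zero under both (I) and (II). By Chernoff's bound, with probability tending to one, every constraint occurs more than $m_g$ times, $|k_--n/4|\le n^{0.6}$, and $k_+\ge0.7n$.

Let $\mathcal E$ be the intersection of these events, so that $P(\mathcal E)\ge0.99$ for large $n$. On $\mathcal E$ the sample is regular, and it stays regular when any one example is deleted.

For each of these samples, the right side of (8) is $O(KN)$, and $W^2/C\le8\lambda n+O(\sigma N)$. For small $c_1$ it follows that $0\le W^2/C+\sigma\sum\alpha_jb_j\le n/8$. Since $\sum\alpha_j\le n-k_+-k_-\le k_-$, equation (7) gives $0\le\alpha_+\le k_+$. Thus Lemma 2.1 applies to $\hat p_n$ and to every $\hat p^{(i)}$.

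**The two risks.** By (6), the constraint points and $z_+$ have loss $0$, the point $z_-$ has loss $2$, and a probe has loss $\sigma f_{s,j}$. Write $U=U_++U_-$. The two signs have equal probability, so $\bar v$ cancels from the true risk:

$$R(\hat p_n)=\frac12+\frac\sigma n\big[2N(12K+1)-12\mu U\big].$$

Deleting a probe with $s=+1$ changes $\bar v$ to $1-\bar v$. Deleting one with $s=-1$ leaves it unchanged. Hence

$$R_{\rm loo}=\frac{2k_-}n+\frac\sigma n\Big[U(12K+1)-12\sum k_{s,j}(k_{s,j}-1)-U_+(1-\bar v)+U_-\bar v\Big].$$

On $\mathcal E$, both $\sum k_{s,j}(k_{s,j}-1)$ and $\mu U$ equal $2N\mu+O(h)$. With $\Delta=\sigma N/n$ we obtain

$$R_{\rm loo}-R(\hat p_n)=(2\bar v-1+o(1))\,\Delta+O(n^{-0.4}).$$

Under (I), $\Delta$ is at least a constant times $\min(1,C)/\ln^7n$. Under (II), $\Delta=c_1/K$. Since $C\ge n^{-1/3}$, the last term is $o(\Delta)$ in both cases. Finally, $P(U_+\text{ is even})=\frac12+\frac12(1-2N/n)^n\to\frac12$. This yields our first result.

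**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large and $0<\lambda\le n^{-2/3}$. Then for some distribution, each of the events*

$$R_{\rm loo}\le R(\hat p_n)-t\qquad\text{and}\qquad R_{\rm loo}\ge R(\hat p_n)+t$$

*has probability at least $0.48$, where*

$$t=\frac c{\ln^7n}\,\min\Big(1,\frac1{\lambda n}\Big).$$

*If $0<\epsilon\le1/2$, $\lambda\le n^{-1-\epsilon}$ and $n\ge n_0(\epsilon)$, the same holds with $t=c\epsilon$.*

Together with (9), this determines the worst-case root mean square error for $1/n\le\lambda\le n^{-2/3}$, up to logarithms. It also identifies the critical exponent. For $\lambda=n^{-a}$, leave-one-out is uniformly consistent when $0\le a<1$, and is not when $a>1$. At $a=1$, which corresponds to a fixed cost $C$, it has no uniform polynomial rate.

The failure is not caused by fluctuations of the risk. On $\mathcal E$, the risk $R(\hat p_n)$ is within $o(\Delta)$ of a deterministic number.

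Kearns and Ron [7] used dependence on a parity to defeat leave-one-out for specially designed algorithms. Here the algorithm is the ordinary SVM, and only the distribution is designed. In the other direction, Rahnama Rad, Zhou and Maleki [11] proved polynomial rates for leave-one-out in high-dimensional regularized problems with Gaussian inputs. Theorem 3.1 shows that such a rate for the SVM at fixed cost needs some assumption on the kernel or the data.

### 3.2 Binary classification

We now allow the estimate to be any function of the sample. We hide a polynomial in the distribution, so that each probe reveals one of its values. The SVM interpolates the values it has seen. It misclassifies an unseen probe when the interpolant is too low there, and this depends on a coefficient about which the sample says almost nothing. The hiding argument is that of Shamir's secret sharing scheme [12].

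Assume $\lambda\le1/64$. In this subsection $K=\lceil\ln n\rceil$ and $T=\lfloor n/(40K^2)\rfloor$. We use an integer $B$ that is large in terms of $n$. Constants in expressions $O(B^a)$ may depend on $n$.

**A random polynomial.** Let $\beta(t)=\sum_{i<T}\gamma_it^i$ have independent integer coefficients. With probability $1/2$, the coefficient $\gamma_i$ is uniform subject to $|\gamma_i|\le B^{3(T-i)}$. Otherwise it is uniform subject to $|\gamma_i|\le B^{3(T-i)+2}$. Put $\delta_i=B^{3(T-i)+1}$.

Fix a set $A\subset\{1,\dots,T\}$ of size $N<T$. Let $\Pi(t)=\prod_{j\in A}(t-j)$, and let $\hat\beta$ be the remainder of $\beta$ modulo $\Pi$. This is the interpolant of $\beta$ on $A$ with degree less than $N$.

Since $\Pi$ is monic, the $i$-th coefficient of $\hat\beta$ is $\gamma_i$ plus an integer determined by $\gamma_N,\dots,\gamma_{T-1}$. This integer is $O(B^{3(T-N)+2})$, while for $i<N$ both ranges of $\gamma_i$ have length at least $B^{3(T-N)+3}$. Hence

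$$\text{the law of }\hat\beta\text{ given }\gamma_N\text{ is within }O(1/B)\text{ of a fixed law in total variation.}\tag{13}$$

For $1\le j\le T$ we also have

$$\beta(j)-\hat\beta(j)=\gamma_N\Pi(j)+O(B^{3(T-N)-1}),$$

and $|\Pi(j)|\ge1$ for $j\notin A$. Choose a sign that $\Pi$ takes on at least half of the $j\notin A$. Consider two events, both determined by $\gamma_N$:

- $\mathcal E_0$ is the event $|\gamma_N|\le B^{3(T-N)}$. It has probability at least $1/2$. On it, $\beta(j)-\hat\beta(j)<\delta_N$ for all $j$.
- $\mathcal E_1$ is the event that $\gamma_N$ has the chosen sign and $|\gamma_N|\ge2\delta_N$. It has probability $1/4-O(1/B)$. On it, $\beta(j)-\hat\beta(j)>\delta_N$ for at least half of the $j\notin A$.

**A program that interpolates.** A *configuration* consists of a possible $\beta$ and counts $k_1,\dots,k_T\in\{0,\dots,K\}$, not all positive. There are finitely many configurations. For each, let $A=\{j:k_j>0\}$.

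The variables form the following blocks $w_0,w_1,\dots$, in this order:

$$(u_j,r_j)_{j\le T},\qquad (g_{j,l})_{j\le T,\,l\le K},\qquad \delta,\qquad \theta_{T-1},\quad\dots,\quad\theta_0.$$

Write $\theta(t)=\sum_i\theta_it^i$. The matrix with entries $(k-l+\frac12)_+$, for $1\le k,l\le K$, is triangular and invertible. Thus there are linear forms $\chi_{j,k}$ in $g_{j,1},\dots,g_{j,K}$ which equal $1\{k_j=k\}$ whenever $g_{j,l}=(k_j-l+\frac12)_+$ for all $l$.

Choose $G$ larger than $|k\hat\beta(j)-k_j\beta(j)|$ for all configurations, all $j$ and all $k\le K$. Define the polyhedron $\mathcal P$ by

$$\begin{aligned}
g_{j,l}&\ge u_j-l+\tfrac12 &&(j\le T,\ l\le K),\\
\delta&\ge\delta_i+(\delta_{i+1}-\delta_i)\Big(\sum_{j,k}\chi_{j,k}-i\Big)&&(0\le i<T),\\
|k\,\theta(j)-r_j|&\le G\,(1-\chi_{j,k})&&(j\le T,\ 1\le k\le K).
\end{aligned}$$

These are at most $4TK$ linear inequalities, and they do not depend on the configuration. Put

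$$m_j(w)=u_j+\beta(j)r_j+\kappa\,\big(\delta+\theta(j)-\beta(j)\big),$$

and consider the problem

$$\min_{w\in\mathcal P}\Big[\frac12\sum_i\eta^{2i}\|w_i\|^2-\sum_jk_jm_j(w)\Big].\tag{14}$$

For $\kappa=0$, Lemma 2.2 identifies the limit of the solution as $\eta\downarrow0$, one block at a time:

1. The first block is $u_j=k_j$ and $r_j=k_j\beta(j)$.
2. The second is $g_{j,l}=(k_j-l+\frac12)_+$, so that $\sum\chi_{j,k}=N$.
3. The sequence $\delta_i$ is convex, so $\delta=\delta_N$.
4. The constraints now force $\theta=\beta$ on $A$. Minimizing the highest coefficients first gives $\theta=\hat\beta$.

The choice of $G$ makes this whole point feasible, which justifies each step.

Choose $\eta>0$ small, and then $\kappa>0$ small. For fixed $\eta$, the solution of (14) is continuous in $\kappa$. It is therefore as close to the above limit as we wish, for all configurations at once. For $j\in A$, the value $m_j$ is then near $k_j(1+\beta(j)^2)$, so it is positive.

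For $j\notin A$, every constraint involving $u_j$ or $r_j$ is strictly satisfied at the limit, and hence at the solution. These two variables enter the objective only through $\frac12(u_j^2+r_j^2)$. It follows that $u_j=r_j=0$ exactly. Consequently

$$m_j\text{ has the sign of }\delta_N+\hat\beta(j)-\beta(j)\text{ whenever the latter is nonzero.}\tag{15}$$

**Realization by the SVM.** Let $\xi$ have blocks $\tau\eta^iw_i$, where $\tau>0$ is small, and take $\sigma=C/4$ and $W=4$. Use the probe functions $f_j=1/\sigma-\tau^2m_j$. For each inequality $\phi(w)\le0$ that defines $\mathcal P$, use the function $\tau^{3/2}\phi$.

The gradients with respect to $\xi$ tend to zero with $\tau$. The quantity $1-\sigma b_j$ tends to $0$ for a probe, and to $1$ for a constraint. So (5) holds for small $\tau$.

Suppose that every constraint occurs in the sample. The optimality conditions of (14), multiplied by $\tau^2$, give (4) for small $\tau$. A probe has $f_j>0$ and $\alpha_j=k_j$. A constraint with Lagrange multiplier $\nu$ has coefficient $\tau^{1/2}\nu\le1$.

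We do not use $z_-$, so (7) gives $\alpha_+\to16\lambda n\in(0,n/4]$. Fix $\tau$ small enough for all configurations. Then Lemma 2.1 applies whenever $k_+\ge n/2$. By (6), probe $j$ has margin $\sigma\tau^2m_j$, and all other points have margin at least $1$.

**Distribution.** Give each probe rate $1$ and each constraint rate $2K$. Give $z_+$ the remaining probability, which is at least $3/4$. These probabilities do not depend on $\beta$, so the indices of the sampled points are independent of $\beta$.

With probability $1-o(1)$ the indices are *good*, meaning that every constraint occurs, all $k_j\le K$, $k_+\ge n/2$, and at least $T/3$ probes are unseen. The first three statements follow from union and Chernoff bounds. The last holds because the number of unseen probes has mean $(e^{-1}+o(1))T$ and variance at most $T$.

Condition on good indices and on the labels $y_i$. Probe $j$ depends on $\beta$ only through $\beta(j)$, and the other points do not depend on $\beta$. The sample is therefore a function of $\hat\beta$. By (13), it is independent of $\gamma_N$ up to $O(1/B)$ in total variation. By (15), with $\Delta=T/(6n)$,

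$$\mathrm{err}(\hat p_n)=0\ \text{ on }\mathcal E_0,\qquad \mathrm{err}(\hat p_n)\ge\Delta\ \text{ on }\mathcal E_1.$$

Take $B$ so large that all the $O(1/B)$ terms are at most $1/n$. For any function $F$ of the sample, averaging over $\beta$ gives

$$P\big(|F-\mathrm{err}(\hat p_n)|\ge\Delta/2\big)\ge\tfrac12P(F\ge\Delta/2)+\tfrac14P(F<\Delta/2)-o(1)\ge\tfrac14-o(1).$$

Suppose in addition that $F$ is an upper confidence bound of level $0.9$ under every distribution. Then $\frac14P(F<\Delta)\le0.1+o(1)$. Therefore

$$P\big(F\ge\Delta,\ \mathrm{err}(\hat p_n)=0\big)\ge0.3-o(1).$$

In each case some fixed $\beta$ does at least as well as the average. We obtain our second result.

**Theorem 3.2** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0<\lambda\le1/64$. For every real function $F$ of the training sample, there is a finitely supported distribution under which*

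$$P\Big(|F-\mathrm{err}(\hat p_n)|\ge\frac c{\ln^2n}\Big)\ge\frac15.$$

*If moreover $P(\mathrm{err}(\hat p_n)\le F)\ge0.9$ under every finitely supported distribution, then under one of them*

$$P\Big(\mathrm{err}(\hat p_n)=0\ \text{ and }\ F\ge\frac c{\ln^2n}\Big)\ge\frac14.$$

Nearest neighbor rules behave differently: their leave-one-out estimate has a distribution-free polynomial rate [2]. Theorem 3.2 rules this out for the SVM, whether one uses cross validation, the bootstrap or any other statistic.

The theorem applies even when $\lambda$ is fixed, where [14] gives convergence of $\hat p_n$ at rate $n^{-1/2}$. Theorem 3.3 of [14] then bounds the classification error by the fraction of training margins below $O(n^{-1/2})$, plus $O(n^{-1/2})$. The sharp stability inequalities of [10] also need a margin to control this error. No change in the form of such bounds can make them polynomially close to $\mathrm{err}(\hat p_n)$ for all distributions. There is no conflict with these results, because the margins of our probes are extremely small.

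Luo and Barber [8] prove limits on evaluating an algorithm that is available only as a black box. In our setting the algorithm is known, and the estimator has unlimited computing power. Gärtner, Jaggi and Maria [4] encoded a hard linear program in a chosen SVM training set, in order to study the regularization path. Our programs must instead be assembled from a random sample, which is one source of the logarithmic factors.

## 4 Conclusion

We have proved two limits on what a training sample reveals about the SVM fitted to it, for general bounded kernels and arbitrary distributions. For $1/n\le\lambda\le n^{-2/3}$, leave-one-out removes the bias of the training hinge loss but has the same worst-case error, up to logarithms. For $\lambda\le1/64$, no statistic estimates the classification error at a uniform polynomial rate.

Two questions remain open. We have not decided whether $R_{\rm loo}$ is uniformly consistent, at some slow rate, when $C$ is fixed. Nor have we decided whether some estimator of the classification error is uniformly consistent at a logarithmic or slower rate.
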